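# From Atomic Norms Back to the Graphical Lasso: Pattern Recovery Under Unequal Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyhedral norm on the off-diagonal entries of a precision matrix defines a family of patterns, which the penalized Gaussian likelihood estimator is meant to recover. We determine all norms for which it does so under sufficiently weak dependence, whatever the variances of the variables. They are built from weighted absolute values by three operations: sums, maxima, and a tetrad operation on four entries that form a cycle. The first two operations generate the Hanner norms, while the third is specific to matrices. For $p\ge4$ variables, recovery on a whole cone of diagonally dominant matrices leaves only the weighted $\ell_1$ and $\ell_\infty$ norms, and only the former once the dominance factor exceeds $1/(p-2)$. No invariance under permutations or sign changes of individual entries is assumed. The main step is a parity argument on coordinate sections of the dual ball.

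## 1. Introduction

The graphical lasso (GLASSO) estimates the signed support of a precision matrix. Other polyhedral penalties aim at more, for instance at the ties between entries that define a colored graphical model (Højsgaard and Lauritzen, 2008; Gao and Massam, 2015). Graczyk, Kołodziejek, Nakashima and Wilczyński (2025), cited below as GKNW, extended the recovery theory of Ravikumar et al. (2011) to all such penalties. Their guarantee needs a positive face-stability threshold. This means that the point nearest to the origin in the affine hull of a certain face of the dual ball lies in the relative interior of that face. They call a penalty *skewed* when this point falls outside the face.

Skewness depends on the units in which the variables are measured. A penalty can have only positive thresholds and still fail for nearly independent variables whose variances differ slightly. Standardizing the data does not solve the problem, because it changes the target: rescaling preserves the signs of a precision matrix but destroys its ties. We therefore ask:

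> Which norms recover all their patterns under weak dependence, whatever the variances?

We answer this question for every polyhedral norm and every number of variables.

### 1.1. Problem Setup

Fix $p\ge3$. Let $\hat\Sigma$ be the sample covariance matrix of $n$ independent observations from $\mathcal N(0,\Sigma^*)$, and let $K^*=(\Sigma^*)^{-1}$. Let $E$ be the set of the $m=p(p-1)/2$ unordered pairs $ij$ of variables, and let $\mathrm{vec}_+(K)\in\mathbb R^E$ list the off-diagonal entries of a symmetric matrix $K$. For a polyhedral norm $\|\cdot\|_\diamond$ on $\mathbb R^E$, consider

$$
\hat K=\operatorname*{arg\,min}_{K\succ0}\big\{\operatorname{tr}(\hat\Sigma K)-\log\det K+2\lambda\|\mathrm{vec}_+(K)\|_\diamond\big\}.\tag{1}
$$

Two vectors have the same *pattern* if the norm has the same subdifferential at both (Graczyk et al., 2023). The pattern of a matrix $K$ is that of $\mathrm{vec}_+(K)$.

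**Definition 1.1.** The norm is *consistent at $K^*$* if there are tuning parameters $\lambda_n>0$, possibly data-dependent and tending to zero in probability, for which $\hat K$ has the pattern of $K^*$ with probability tending to one.

The norm is *variance-robust* if every diagonal matrix $D\succ0$ has a neighborhood at all points of which the norm is consistent.

The neighborhood may be arbitrarily small and may depend on $D$.

### 1.2. Examples of norms and scope of the results

Our classification gives the following verdicts.

**$\ell_1$, $\ell_\infty$ and block norms:** These are variance-robust, and so is every norm obtained from weighted absolute values by nesting sums and maxima over disjoint sets of entries. Such norms are the *weighted Hanner norms* (Hanner, 1956).

**SLOPE/OWL norms:** None is variance-robust, apart from multiples of $\ell_1$ and $\ell_\infty$.

**Fusion penalties:** A norm $\lambda_1\|x\|_1+\lambda_2\sum|x_e-x_f|$ with $\lambda_1,\lambda_2>0$ and at least one fusion term is never variance-robust.

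**A tetrad norm:** For $p=4$ and $\beta>0$, the norm

$$
|K_{12}|+|K_{34}|+\max\big\{|K_{13}|+\beta|K_{23}|,\ \ \beta|K_{14}|+|K_{24}|,\ \ |K_{13}|+|K_{24}|\big\}
$$

is not a weighted Hanner norm. It is variance-robust exactly when $\beta>1$.

GKNW also allow asymmetric gauges. Our classification concerns norms, and Section 5 shows that it does not extend to all gauges.

### 1.3. Contributions of the paper

*Classification.* Theorem 3.1 lists the variance-robust norms. It also shows that they are the norms whose face-stability thresholds stay positive under every change of units.

*A characterization of the graphical lasso.* Theorem 3.4 singles out the weighted $\ell_1$ norms among all polyhedral norms by their behavior on diagonally dominant matrices.

*A parity argument.* It is not evident that a variance-robust norm must depend only on the absolute values of the entries. We prove this by showing that the normalized dual ball meets each coordinate axis in a segment with dyadic endpoints. The same argument gives a metric characterization of Hanner norms (Corollary 3.3).

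### 1.4. Structure of the paper

Section 2 introduces weighted centers and graph norms. Section 3 states the results and compares them with earlier work. Section 4 presents the main lemmas and deduces the theorems. Sections 5 and 6 treat asymmetric gauges and SLOPE. The remaining proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Faces and patterns

Let $B$ be the unit ball of $\|\cdot\|_\diamond$ and $B^*$ its polar. The subdifferential at $x$ is the face
$$F_x=\{y\in B^*:\langle x,y\rangle=\|x\|_\diamond\},$$
and every nonempty face of $B^*$ has this form. The *pattern subspace* $\mathcal S_x$ is the orthogonal complement of the direction space of $F_x$. The vectors with the pattern of $x$ form a relatively open subset of $\mathcal S_x$ (GKNW, Section 2.2).

We write $\mathbf 1_I$ for the indicator of $I\subseteq E$, and put $\mathbf 1_e=\mathbf 1_{\{e\}}$ and $\nu_e=\|\mathbf 1_e\|_\diamond$. For $y,z\in\mathbb R^E$, the capitals $Y,Z$ denote the corresponding symmetric matrices with zero diagonal.

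### 2.2. Weighted centers

**Definition 2.1.** For a weight $\omega\in(0,\infty)^E$, the *center* $c^\omega(F)$ of a polytope $F$ is the minimizer of $\sum_e y_e^2/\omega_e$ over $\operatorname{aff}F$. The norm is *$\omega$-centered* if $c^\omega(F)\in\operatorname{ri}F$ for every nonempty face $F$ of $B^*$. A *product weight* has the form $\omega_{ij}=\sigma_i\sigma_j$ with all $\sigma_i>0$.

The $\sigma_i$ will be the variances. For $\omega\equiv1$, the center is the face projection of GKNW. By their Lemma 2.11, being centered for this weight means that all face-stability thresholds are positive. Hence a norm is centered for all product weights if and only if, for every diagonal $T\succ0$, the norm $z\mapsto\|\mathrm{vec}_+(TZT)\|_\diamond$ has only positive thresholds.

We often use *normalized coordinates*. These replace primal coordinates $x_e$ by $\nu_ex_e$, dual coordinates $y_e$ by $y_e/\nu_e$, and weights $\omega_e$ by
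$$u_e=\omega_e/\nu_e^2 .$$
Faces and centers are preserved, and every $\mathbf 1_e$ then has norm one.

### 2.3. Graph norms

Let $\mathcal G$ be a graph whose *nodes* are the elements of $E$, with adjacency denoted by $\sim$. A set of nodes is *stable* if no two of them are adjacent. Given numbers $\nu_e>0$, the *graph norm* of $\mathcal G$ is

$$
\|x\|_\diamond=\max_{I\text{ stable}}\ \sum_{e\in I}\nu_e|x_e|.
$$

The edgeless graph gives a weighted $\ell_1$ norm, and the complete graph gives a weighted $\ell_\infty$ norm.

Let $x\ge0$ have support $J$. Call a stable set $I\subseteq J$ *optimal* if it attains the maximum above. Put
$$F_x^0=\operatorname{conv}\Big\{\sum_{e\in I}\nu_e\mathbf 1_e:\ I\text{ optimal}\Big\},$$
and let $J'$ consist of the $e\notin J$ such that $I\cup\{e\}$ is stable for some optimal $I$.

**Lemma 2.2.** *The coordinate projection of $F_x$ onto $\mathbb R^J$ is $F_x^0$, and*
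$$\operatorname{aff}F_x=\operatorname{aff}F_x^0+\mathbb R^{J'},\qquad \operatorname{ri}F_x^0\subseteq\operatorname{ri}F_x,\qquad c^\omega(F_x)=c^\omega(F_x^0).$$
*In particular, the coordinates in $J'$ vanish on $\mathcal S_x$, and those outside $J\cup J'$ vanish on $\operatorname{aff}F_x$.*

An induced path $e_1\sim e_2\sim e_3\sim e_4$ of $\mathcal G$ is a *tetrad* if, for four distinct variables $i,j,k,l$,

$$
(e_1,e_2,e_3,e_4)=(ik,\,il,\,jk,\,jl)\qquad\text{and}\qquad \nu_{ik}\nu_{jl}<\nu_{il}\nu_{jk}.\tag{2}
$$

The name refers to the identity $\omega_{ik}\omega_{jl}=\omega_{il}\omega_{jk}$, which all product weights satisfy.

## 3. Main results

### 3.1. Main Theorem

**Theorem 3.1.** *For a polyhedral norm on $\mathbb R^E$, the following are equivalent.*

1. *The norm is variance-robust.*
2. *The norm is $\omega$-centered for every product weight $\omega$.*
3. *It is a graph norm in which every induced path on four nodes is a tetrad.*
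4. *It can be built from the terms $\xi_e=\nu_e|x_e|$ by the operations*
$$N_1+N_2,\qquad \max\{N_1,N_2\},\qquad \max\{\xi_{ik}+\xi_{jk},\ \ \xi_{il}+\xi_{jl},\ \ \xi_{ik}+\xi_{jl}+N_0\}.$$
*Here $N_1,N_2$ are previously built expressions in disjoint sets of entries. In the third operation, $i,j,k,l$ are distinct, $\nu_{ik}\nu_{jl}<\nu_{il}\nu_{jk}$, and $N_0$ is zero or a previously built expression in entries other than the four displayed.*

*For any other polyhedral norm, there are matrices $K^*$ arbitrarily close to some diagonal $D\succ0$ at which the recovery probability has upper limit at most $1/2$, for every tuning allowed in Definition 1.1.*

Most penalties in use treat all variables alike. For them the list is very short.

**Corollary 3.2.** *For $p\neq4$, the only variance-robust norms invariant under relabeling of the variables are the multiples of $\ell_1$ and $\ell_\infty$.*

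The tetrad operation is available because the Hessian of the likelihood at a diagonal matrix has $p$ free parameters rather than $m$. It disappears when all weights are allowed.

**Corollary 3.3.** *Let $m\ge1$ be arbitrary. A polyhedral norm on $\mathbb R^m$ is $\omega$-centered for every $\omega\in(0,\infty)^m$ if and only if it is a weighted Hanner norm.*

### 3.2. GLASSO characterization

A natural way to make the neighborhoods of Definition 1.1 uniform is to use the cones

$$
\mathcal D_\rho=\Big\{K\succ0:\ \sum_{j\ne i}|K_{ij}|\le\rho K_{ii}\ \text{ for all }i\Big\},\qquad 0<\rho<1 .
$$

**Theorem 3.4.** *Let $p\ge4$.*

*(a) A polyhedral norm is consistent throughout $\mathcal D_\rho$ for some $\rho$ if and only if it is a weighted $\ell_1$ norm or a weighted $\ell_\infty$ norm.*

*(b) If it is consistent throughout $\mathcal D_\rho$ for some $\rho>1/(p-2)$, then it is a weighted $\ell_1$ norm.*

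*(c) The $\ell_1$ norm is consistent throughout $\mathcal D_\rho$ for every $\rho<\sqrt2-1$.*

Thus, for every $p\ge5$, the graphical lasso is consistent throughout $\mathcal D_{2/5}$, and every polyhedral norm with this property defines a weighted graphical lasso. Part (c) is a routine perturbation bound. The content of the theorem lies in the converse statements.

No norm survives if weak dependence is instead measured by partial correlations.

**Corollary 3.5.** *Let $p\ge4$ and $\varepsilon>0$. Every polyhedral norm is inconsistent at some $K^*$ whose partial correlations are all at most $\varepsilon$ in absolute value.*

### 3.3. Comparison with previous results

Existing recovery criteria concern a given penalty at a given parameter. This is the case for GLASSO (Meinshausen, 2008; Ravikumar et al., 2011), for SLOPE (Bogdan et al., 2022; Hejný et al., 2026), and for general regularizers (Vaiter et al., 2018; Hejný et al., 2024; GKNW). Lemma 4.1 below is a version of these criteria, extended to the boundary cases that we need. Hejný et al. (2024) also found that the fused lasso can miss its own patterns under an orthonormal design, and repaired this by reweighting. Theorem 3.1 instead describes all norms that pass the test for all variances.

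Carter et al. (2024) and Bogdan et al. (2025) obtain a scale-equivariant estimator by penalizing partial correlations, at the cost of convexity. We keep the convex problem (1) and ask only for consistency. Traonmilin et al. (2021) prove an optimality property of $\ell_1$ among convex regularizers for sparse recovery from underdetermined measurements. There the model is fixed in advance, whereas here each norm is judged on its own patterns.

On the geometric side, Definition 2.1 is a weighted form of the notion of a perfectly centered polytope (Fukuda and Weibel, 2007). The behavior of least squares solutions under arbitrary weights is classical (Ben-Tal and Teboulle, 1990). Graph norms, and the correspondence between Hanner norms and graphs without induced four-node paths, appear in Reisner (1991). We also use a decomposition theorem of Jamison and Olariu (1992), stated in Section 4.3.

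## 4. Roadmap to the Proofs

We first translate consistency into a condition on centers. The parity argument then reduces the problem to graph norms, where it becomes combinatorial. Lemmas not proved here are proved in the Appendix.

### 4.1. The dual certificate

Fix $K^*$ and put $x=\mathrm{vec}_+(K^*)$, $F=F_x$ and $\mathcal S=\mathcal S_x$. A matrix $K\succ0$ solves (1) if and only if $K^{-1}=\hat\Sigma+\lambda Y$ with $y\in F_{\mathrm{vec}_+(K)}$ (GKNW, Lemma 5.2). Choose $y_0\in F$ and consider the system

$$
z\in\lambda y_0+\mathcal S^\perp,\qquad \mathrm{vec}_+\big((S+Z)^{-1}\big)\in\mathcal S .\tag{3}
$$

The operator $Az=\mathrm{vec}_+(K^*ZK^*)$ is positive definite. By the implicit function theorem, for $(S,\lambda)$ near $(\Sigma^*,0)$ the system has a unique small solution $z(S,\lambda)$. This solution is smooth and vanishes at $(\Sigma^*,0)$.

The *certificate* $y(K^*)=\partial_\lambda z(\Sigma^*,0)$ is the unique vector satisfying

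$$
y\in\operatorname{aff}F,\qquad \mathrm{vec}_+(K^*YK^*)\in\mathcal S.\tag{4}
$$

For a fixed face $F$, the solution of (4) is continuous in $K^*$. At $K^*=\operatorname{diag}(\sigma)^{-1}$ it equals $c^\omega(F)$, where $\omega_{ij}=\sigma_i\sigma_j$.

**Lemma 4.1.** *(a) If $y(K^*)\in\operatorname{ri}F$, then the norm is consistent at $K^*$.*

*(b) Suppose that a linear functional $\ell$ is not constant on $F$ and that*
$$\ell(z(\Sigma^*,\lambda))\ge\lambda\max_F\ell\qquad\text{for all small }\lambda>0.$$
*Then the recovery probability has upper limit at most $1/2$ for every allowed tuning. Such an $\ell$ exists whenever $y(K^*)\notin F$.*

**Lemma 4.2.** *A variance-robust norm has the following two properties.*

- **(W)** *$c^\omega(F)\in F$ for every nonempty face $F$ of $B^*$ and every product weight $\omega$.*
- **(S)** *If $\nu_e\mathbf 1_e\in B^*$, then $\nu_e\mathbf 1_e\in\operatorname{ri}F_{\mathbf 1_e}$.*

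### 4.2. Parity argument

In this subsection we use normalized coordinates, so that $\max_{B^*}y_e=1$. Put
$$r_e=\max\{t:\ t\mathbf 1_e\in B^*\}\in(0,1].$$

**Lemma 4.3.** *Assume (W). Then the vertices of $B^*$ lie in $\{0,\pm1\}^E$, each $r_e$ is a dyadic rational, and every vertex $a$ of $B$ satisfies $a_e\in\{0,\pm1/r_e\}$ for all $e$.*

*Proof.* Assign the numbers $2,4,\dots,2^p$ to the variables in any order, and call them $\gamma_1,\dots,\gamma_p$. The sums $\gamma_{ij}=\gamma_i+\gamma_j$ are distinct. List the pairs as $e_1,\dots,e_m$ in decreasing order of these sums. By choosing the assignment, any prescribed pair can be placed first, or placed last. For $\sigma_i=t^{-\gamma_i}$, centers minimize
$$q_t(y)=\sum_e\nu_e^2\,t^{\gamma_e}y_e^2 .$$

Let $L_k=\{y: y_{e_1}=\dots=y_{e_{k-1}}=0\}$ and $P_k=B^*\cap L_k$. We claim that

$$
v_{e_k}\in\big\{0,\ \pm\max_{P_k}y_{e_k}\big\}\qquad\text{for every vertex }v\text{ of }P_k.\tag{5}
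$$

Suppose not. Since $P_k=-P_k$, some vertex has $0<v_{e_k}<\max_{P_k}y_{e_k}$. Then $P_k$ has an edge $[v,v']$ with $v'_{e_k}>v_{e_k}$. Let $F$ be the face of $B^*$ whose relative interior contains the midpoint of this edge, so that $F\cap L_k=[v,v']$.

The line through $v$ and $v'$ lies in $\operatorname{aff}F$. It contains a point $y^0$ whose coordinates $e_1,\dots,e_k$ vanish. Hence
$$q_t(c^\omega(F))\le q_t(y^0)=o(t^{\gamma_{e_k}})\qquad(t\to\infty),$$
and the coordinates $e_1,\dots,e_k$ of $c^\omega(F)$ tend to zero. By (W) and compactness, $F$ contains a point at which they all vanish. That point lies in $[v,v']$, where $y_{e_k}>0$. This contradiction proves (5).

Taking $k=1$ and varying $e_1$ shows that the vertices of $B^*$ lie in $\{0,\pm1\}^E$.

A vertex of $P_{k+1}$ is either a vertex of $P_k$ or the point where an edge of $P_k$ crosses $\{y_{e_k}=0\}$. By (5), such a crossing is the midpoint of the edge. By induction, the vertices of every $P_k$ have dyadic coordinates. The vertices of $P_m$ are $\pm r_{e_m}\mathbf 1_{e_m}$, and $e_m$ is arbitrary. So every $r_e$ is dyadic.

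Finally, let $a$ be a vertex of $B$ with $a_e\ne0$. The affine hull of $F_a$ is the hyperplane $\langle a,y\rangle=1$, so
$$c^\omega(F_a)=\frac{(u_fa_f)_{f\in E}}{\sum_fu_fa_f^2}.$$
For $e=ij$, let $\sigma_i=\sigma_j\to\infty$ with the other variances fixed. Then (W) gives $\mathbf 1_e/a_e\in B^*$, so $|a_e|\ge1/r_e$. The reverse inequality holds because $\pm r_e\mathbf 1_e\in B^*$. ∎

**Lemma 4.4.** *A norm satisfying (W) and (S) is a graph norm.*

*Proof.* Suppose first that $r_e=1$. By (S), $\mathbf 1_e$ lies in the relative interior of the face $\{y\in B^*:y_e=1\}$. If $a$ is a vertex of $B$ with $a_e=1$, then $\langle a,\cdot\rangle$ attains its maximum over $B^*$ at $\mathbf 1_e$. It therefore equals $1$ on this whole face. By Lemma 4.3 and central symmetry, all vertices $a$ of $B$ and $v$ of $B^*$ satisfy
$$a_ev_e\ne0\ \Longrightarrow\ \langle a,v\rangle=a_ev_e .$$
Changing the sign of $a_e$ replaces $\langle a,v\rangle$ by $\langle a,v\rangle-2a_ev_e=\pm\langle a,v\rangle\le1$. Thus $B$ is invariant under changing the sign of coordinate $e$.

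Now let $E_0=\{e:r_e<1\}$, and suppose that $E_0$ contains some $e$. Averaging over the sign changes just found shows that the coordinate projection onto $\mathbb R^{E_0}$ maps $B$ into $B$. Choose a vertex $v$ of $B^*$ with $v_e=1$. The functional $x\mapsto\sum_{f\in E_0}x_fv_f$ is at most $1$ on $B$, and it equals $1$ at $\mathbf 1_e\in B$. Hence some vertex $a$ of $B$ satisfies
$$\sum_{f\in E_0}a_fv_f=1 .$$
For $f\in E_0$, Lemma 4.3 gives $r_f=b_f/2^{k_f}$ with $b_f$ odd and $k_f\ge1$. Each nonzero term of the sum is therefore $\pm2^{k_f}/b_f$. After multiplication by $\prod_{f\in E_0}b_f$, the left side is even and the right side is odd. So $E_0$ is empty.

Consequently, $B$ and $B^*$ are invariant under all sign changes, and both have their vertices in $\{0,\pm1\}^E$. For $e\neq f$, declare $e\sim f$ when $\mathbf 1_e+\mathbf 1_f\in B$. The support of each vertex of $B^*$ is then stable. The support of each vertex of $B$ is a clique, so $\mathbf 1_I\in B^*$ for every stable $I$. Thus $B^*$ is the convex hull of the signed indicators of stable sets. ∎

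### 4.3. Induced paths

**Lemma 4.5.** *In a variance-robust graph norm, every induced path on four nodes is a tetrad.*

A graph is *$P_4$-sparse* if no five nodes contain two different induced four-node paths. A *spider* consists of a clique $\{k_1,\dots,k_t\}$ and a stable set $\{s_1,\dots,s_t\}$ with $t\ge2$, together with a possibly empty set $R$ of further nodes, subject to two conditions:

- either $s_a\sim k_b$ exactly when $a=b$, or $s_a\sim k_b$ exactly when $a\ne b$;
- every node of $R$ is adjacent to all the $k_a$ and to none of the $s_a$.

Jamison and Olariu (1992) proved that a $P_4$-sparse graph with at least two nodes is disconnected, has a disconnected complement, or is a spider.

**Lemma 4.6.** *Assume condition 3 of Theorem 3.1. Every induced subgraph of $\mathcal G$ with at least two nodes is disconnected, has a disconnected complement, or is a spider with $t=2$.*

*Proof.* The four pairs of a tetrad form a cycle on the variables, so any three of them determine the fourth. Hence $\mathcal G$ and its induced subgraphs are $P_4$-sparse.

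Let $\chi(e)\in\{0,1\}^p$ be the indicator of the pair $e$. In a spider, put $\delta_a=\chi(k_a)-\chi(s_a)\ne0$. For $a\ne b$, the nodes $s_a,s_b,k_a,k_b$ induce a path with middle nodes $k_a,k_b$. By (2), $\delta_a+\delta_b=0$. This cannot hold for all pairs among three indices, so $t=2$. ∎

**Lemma 4.7.** *Condition 3 of Theorem 3.1 implies condition 2.*

### 4.4. One large diagonal entry

The cone $\mathcal D_\rho$ allows one diagonal entry to tend to infinity while the off-diagonal entries stay fixed. This gives two further restrictions.

**Lemma 4.8.** *Let a graph norm be consistent throughout some $\mathcal D_\rho$. The six pairs formed from any four variables obey the following rules.*

- **(R1)** *If $e\not\sim f$ share a variable and $g$ does not contain that variable, then $g\sim e$ if and only if $g\sim f$.*
- **(R2)** *Let $f,g,h$ be the three pairs formed from three of the variables, and let $e$ contain the fourth. If $e\not\sim f$, $g\sim e$ and $g\sim f$, then $h\not\sim e$ and $h\sim f$.*

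### 4.5. Proofs of the main results

*Proof of Theorem 3.1.* Lemmas 4.2, 4.4 and 4.5 give $1\Rightarrow3$, and Lemma 4.7 gives $3\Rightarrow2$.

Assume condition 2 and fix a diagonal $D\succ0$. There are finitely many faces, and for each of them the solution of (4) at $D$ lies in its relative interior. By continuity, this remains true in a neighborhood of $D$. Lemma 4.1(a) gives condition 1.

For $3\Rightarrow4$, apply Lemma 4.6 repeatedly. A disconnected graph gives a sum, and a disconnected complement gives a maximum. A spider with $t=2$ is an induced path $e_1\sim e_2\sim e_3\sim e_4$ together with $R$. Its maximal stable sets are $\{e_1,e_3\}$, $\{e_2,e_4\}$, and the sets $\{e_1,e_4\}\cup I$ with $I$ maximal stable in $R$. This gives the third operation.

For $4\Rightarrow3$, the three operations produce the graphs just described. Disjoint unions and joins create no new induced four-node path. In the third operation, all nodes of $R$ have the same neighbors outside $R$. In a four-node path, no set of two or three nodes has that property, so a path not contained in $R$ meets $R$ at most once. A node of $R$ together with three of $e_1,\dots,e_4$ induces a graph with a triangle or an isolated node. So the only new path is the tetrad itself.

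The last assertion holds because the proof of $1\Rightarrow3$ uses variance-robustness only to exclude the conclusion of Lemma 4.1(b). ∎

*Proof of Corollary 3.2.* Invariance makes $\nu$ constant, so (2) cannot hold and $\mathcal G$ has no induced four-node path. Adjacency can depend only on whether two pairs intersect. For $p=3$, this already makes $\mathcal G$ edgeless or complete. For $p\ge5$, the pairs $12,23,34,45$ induce a four-node path in both remaining candidates. ∎

*Proof of Corollary 3.3.* Suppose the norm is centered for all weights. If $\nu_e\mathbf 1_e\in B^*$, then this point is the center of $F_{\mathbf 1_e}$, so (S) holds. The proofs of Lemmas 4.3 and 4.4 apply to any index set, since the weights can now be ordered at will. So the norm is a graph norm.

An induced four-node path would force inequality (7) of the Appendix for all $u$, which is impossible. Every spider contains such a path, so the theorem of Jamison and Olariu yields only sums and maxima. Conversely, the first two cases in the proof of Lemma 4.7 hold for arbitrary weights. ∎

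### 4.6. Proof of Theorem 3.4

*Necessity in (a).* The cone $\mathcal D_\rho$ is a neighborhood of every diagonal $D\succ0$. By Theorem 3.1 the norm is a graph norm, so Lemma 4.8 applies. Fix four variables, and suppose that $12\not\sim13$.

We first show that $24$ is adjacent to neither $12$ nor $13$. Otherwise it is adjacent to both, by (R1). Then (R2) with $(f,g,h,e)=(12,24,14,13)$ gives $14\not\sim13$ and $14\sim12$. By (R1), the pair $23$ is adjacent to all or to none of $12,13,14$.

- If to none, (R1) fails for $(e,f,g)=(12,23,14)$.
- If to all, (R2) fails for $(f,g,h,e)=(13,23,12,14)$.

Next, $23$ is adjacent to neither $12$ nor $13$. Otherwise it is adjacent to both, by (R1).

- If $23\sim24$, (R2) fails for $(f,g,h,e)=(12,23,13,24)$.
- If $23\not\sim24$, (R1) fails for $(e,f,g)=(23,24,13)$.

These two statements hold under every relabeling. The second spreads a non-adjacency to all three pairs of a triple of variables. The first spreads it to the other triples and to disjoint pairs. So if two intersecting pairs are non-adjacent, all six pairs form a stable set.

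If instead all intersecting pairs are adjacent, then $12\not\sim34$ would contradict (R2) for $(f,g,h,e)=(12,13,23,34)$. The six pairs then form a clique.

Two sets of four variables with three variables in common must be of the same kind. Hence $\mathcal G$ is edgeless or complete.

*Sufficiency in (a), and (c).* Let $K^*\in\mathcal D_\rho$ have diagonal part $D$, and write $K^*=D(I_p+M)$. The absolute row sums of $M$ are at most $\rho$, and its absolute column sums are at most $(p-1)\rho$. Let $y$ be the certificate, $H=K^*YK^*$, and $\kappa=\min_e\nu_e/\max_e\nu_e$. If $x=0$, then $y=0$ is interior to $B^*$, so assume $x\neq0$.

For a weighted $\ell_1$ norm, $y_e=\nu_e\operatorname{sign}(x_e)$ on the support of $x$, and $H_e=0$ off the support. Since $D^{-1}HD^{-1}=(I_p+M)Y(I_p+M)^\top$, we get
$$|y_e|\le(2\rho+\rho^2)\|y\|_\infty\qquad\text{off the support.}$$
If $2\rho+\rho^2<\kappa$, then $\|y\|_\infty$ is attained on the support and $|y_e|<\nu_e$ off it. So $y\in\operatorname{ri}F_x$, and Lemma 4.1(a) applies. The case $\kappa=1$ is (c).

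For a weighted $\ell_\infty$ norm, let $J$ be the set of maximizers of $\nu_e|x_e|$. Then $y$ is supported on $J$, and (4) gives $H_e=\mu x_e$ on $J$ for some $\mu$. We have $\mu>0$, because $\mu\|x\|_\diamond=\langle y,Ay\rangle$. With $W=DYD$,

$$
\big((I_p+M)^\top W(I_p+M)\big)_e=\mu x_e,\qquad e\in J.\tag{6}
$$

Hence $|W_e-\mu x_e|\le\eta\max_{f\in J}|W_f|$ on $J$, where $\eta=(1+(p-1)\rho)^2-1$. Take $\rho$ so small that $\eta<1$ and $\eta/(1-\eta)<\kappa$. Then $y_e$ has the sign of $x_e$ for all $e\in J$, which means that $y\in\operatorname{ri}F_x$.

*Part (b).* By (a), it remains to exclude weighted $\ell_\infty$ norms. Label the variables so that $\nu_{12}$ is maximal. Put $x_e=1/\nu_e$ for the pairs meeting $\{1,2\}$, and $x_e=0$ for the others. Take
$$K^*_{11}=K^*_{22}=d,\qquad K^*_{jj}=(x_{1j}+x_{2j})/\rho\quad(j\ge3).$$
For large $d$, this matrix lies in $\mathcal D_\rho$. As $d\to\infty$, the first two rows of $M$ tend to zero. The system (6) for $W/\mu$ tends to an invertible triangular system, and solving it gives

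$$
\frac{W_{1j}}\mu\to x_{1j},\qquad \frac{W_{2j}}\mu\to x_{2j},\qquad
\frac{W_{12}}\mu\to x_{12}-\rho\sum_{j\ge3}\frac{2x_{1j}x_{2j}}{x_{1j}+x_{2j}} .
$$

Each harmonic mean is at least $x_{12}$. The last limit is therefore at most $x_{12}(1-\rho(p-2))<0$. So $y\notin F_x$ for large $d$, and Lemma 4.1(b) applies. ∎

*Proof of Corollary 3.5.* We may assume $\varepsilon<1$. All matrices in $\mathcal D_\varepsilon$ have partial correlations at most $\varepsilon$ in absolute value, so only weighted $\ell_1$ and $\ell_\infty$ norms remain.

For the latter, use the matrices from part (b), whose partial correlations tend to zero as $d\to\infty$. For the former, modify $I_p$ by setting $K^*_{12}=K^*_{23}=b>0$ and $K^*_{22}=d$. Then (4) gives $y_{13}=-b(\nu_{12}+\nu_{23})$. Fix $b$ with $|y_{13}|>\nu_{13}$ and let $d\to\infty$. ∎

## 5. Pattern recovery for asymmetric gauges

Central symmetry enters Section 4.2 twice: it places the crossings at midpoints, and it produces the sign changes. It cannot be dropped. Consider the gauge

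$$
\|x\|_\diamond=\max\Big\{\max_e x_e,\ -\sum_e x_e\Big\},
$$

whose dual ball is the simplex with vertices $\mathbf 1_e$, $e\in E$, and $-\mathbf 1_E$. It is centered for every weight $\omega$.

Indeed, the center of $\operatorname{conv}\{\mathbf 1_e:e\in J\}$ has barycentric coordinates proportional to $\omega_e$. For $J\ne E$, consider the face that also contains $-\mathbf 1_E$, and let $s$ be the barycentric coordinate of that vertex. Its center minimizes
$$\sum_{e\in J}\frac{y_e^2}{\omega_e}+s^2\sum_{e\notin J}\frac1{\omega_e}\qquad\text{subject to}\qquad\sum_{e\in J}y_e+(|J|+1)s=1 .$$
So $s>0$ and $y_e>0$ on $J$, and the other barycentric coordinates $y_e+s$ are positive too.

The implication $2\Rightarrow1$ does not use symmetry, so this gauge is variance-robust. It is also invariant under relabeling. We do not classify asymmetric gauges.

## 6. Choice of SLOPE weights under unequal variances

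Theorem 3.1 allows arbitrarily large ratios of variances. For the SLOPE norm $\sum_kw_k|x|_{(k)}$, the tolerated ratio can be computed exactly. The computation is an instance of the irrepresentability condition of Bogdan et al. (2022).

**Lemma 6.1.** *Let $p\ge4$, $\theta\ge1$ and $1=w_1>\dots>w_m>0$. The SLOPE norm is centered for all product weights with $\sigma\in[1,\theta]^p$ if and only if $w_k>\theta^2w_{k+1}$ for all $k<m$. If $w_k<\theta^2w_{k+1}$ for some $k$, it is inconsistent at matrices arbitrarily close to $\operatorname{diag}(\sigma)^{-1}$ for some such $\sigma$.*

*Proof.* Up to signs, each face is a product of one permutahedron for each nonzero cluster and a signed permutahedron for the zeros (GKNW, Appendix A.3). The center vanishes on the zeros. On each nonzero cluster it is proportional to $\omega$ and has the same sum as the corresponding block of $w$.

If $w_k>\theta^2w_{k+1}$ for all $k$, the ratios of the decreasingly sorted coordinates of the center to the corresponding weights increase strictly along each block. All proper partial sums are then smaller than those of the weights, so the center is in the relative interior.

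Conversely, take a cluster of two disjoint pairs $e,f$ at ranks $k,k+1$, and variances with $\omega_e=\theta^2\omega_f$. The center has $y_e/y_f=\theta^2$. This ratio is at most $w_k/w_{k+1}$ on the face, and strictly smaller on its relative interior. The last claim follows from Lemma 4.1(b) and the continuity of (4). ∎

GKNW (Lemma 7.1) show that the OSCAR weights $w_k\propto2(m-k)+1$ maximize the smallest face-stability threshold. By Lemma 6.1, these weights fail on some patterns once $\theta^2>(2m-1)/(2m-3)$. For $p=25$, a difference of $0.2\%$ between variances is enough. Weights that tolerate a fixed $\theta>1$ must have $w_m<\theta^{-2(m-1)}$, and their smallest threshold is at most $w_m$.

## Appendix A. Proofs

### A.1. Proofs from Section 2

*Proof of Lemma 2.2.* The face $F_x$ is the convex hull of the vectors $\sum_{e\in I}s_e\nu_e\mathbf 1_e$, where $I$ is stable, $I\cap J$ is optimal, $s_e=1$ on $J$, and $s_e=\pm1$ off $J$. This gives the projection. Changing one sign gives the formula for the affine hull, and the statements about centers and vanishing coordinates follow from that formula.

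A point of $\operatorname{ri}F_x^0$ is a convex combination of all the generators of $F_x^0$ with positive coefficients. Each of these generators is the average of the generators of $F_x$ that extend it. So the point is a combination of all the generators of $F_x$ with positive coefficients, and lies in $\operatorname{ri}F_x$. ∎

### A.2. Proofs from Section 4

*Proof of Lemma 4.1.* (a) Take deterministic $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$, and put $z_n=z(\hat\Sigma,\lambda_n)$. The vector $z_n/\lambda_n$ lies in $\operatorname{aff}F$ and tends to $y(K^*)$ in probability. The matrix $K_n=(\hat\Sigma+Z_n)^{-1}$ tends to $K^*$, and $\mathrm{vec}_+(K_n)\in\mathcal S$. So, with probability tending to one, $z_n/\lambda_n\in F$ and $K_n$ has the pattern of $K^*$. On that event $K_n$ satisfies the optimality condition for (1), and $\hat K=K_n$.

(b) Put $\phi(S,\lambda)=\ell(z(S,\lambda))-\lambda\max_F\ell$. If the pattern is recovered, then $\hat K^{-1}=\hat\Sigma+Z$ with $z\in\lambda_nF$, and this $z$ is a small solution of (3). Outside an event of vanishing probability, recovery therefore implies $\phi(\hat\Sigma,\lambda_n)\le0$.

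On the other hand, $\phi(\Sigma^*,\lambda_n)\ge0$ for small $\lambda_n$. With $L=\partial_S\phi(\Sigma^*,0)$, smoothness gives
$$\phi(\hat\Sigma,\lambda_n)\ge L(\hat\Sigma-\Sigma^*)+o_{\mathbb P}(n^{-1/2}).$$
For small $z'\in\mathcal S^\perp$ we have $z(\Sigma^*+Z',0)=-z'$. Since $\ell$ does not vanish on $\mathcal S^\perp$, it follows that $L\ne0$. So $\sqrt nL(\hat\Sigma-\Sigma^*)$ has a nondegenerate centered normal limit, which gives the bound $1/2$.

If $y(K^*)\notin F$, choose $\ell$ with $\ell(y(K^*))>\max_F\ell$. It is not constant on $F$, because $y(K^*)\in\operatorname{aff}F$. The hypothesis follows from $z(\Sigma^*,\lambda)=\lambda y(K^*)+O(\lambda^2)$. ∎

*Proof of Lemma 4.2.* Let $K^*$ have diagonal entries $1/\sigma_i$ and off-diagonal part $\varepsilon x$. For small $\varepsilon>0$, Lemma 4.1(b) forces $y(K^*)\in F_x$. Letting $\varepsilon\to0$ gives (W).

For (S), assume $y^0=\nu_e\mathbf 1_e\in B^*$, so that $y^0\in F=F_{\mathbf 1_e}$. Let $K^*$ have unit diagonal and off-diagonal part $\varepsilon\mathbf 1_e$. The off-diagonal part of $(\Sigma^*+\lambda Y^0)^{-1}$ is a multiple of $\mathbf 1_e\in\mathcal S$. Hence $z(\Sigma^*,\lambda)=\lambda y^0$ for small $\lambda$.

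If $y^0\notin\operatorname{ri}F$, some linear functional that is not constant on $F$ attains its maximum over $F$ at $y^0$. Lemma 4.1(b) then applies for every small $\varepsilon>0$, contrary to variance-robustness. ∎

*Proof of Lemma 4.5.* Let $e_1\sim e_2\sim e_3\sim e_4$ be an induced path, and abbreviate the subscript $e_a$ to $a$. In normalized coordinates, let $x$ be the indicator of the path. The optimal sets are $\{e_1,e_3\}$, $\{e_1,e_4\}$ and $\{e_2,e_4\}$. So $F_x^0$ is a triangle in the plane $y_1+y_2=y_3+y_4=1$, and $y_2+y_3\le1$ on it. Its center has
$$y_2=\frac{u_2}{u_1+u_2},\qquad y_3=\frac{u_3}{u_3+u_4}.$$
Property (W) and Lemma 2.2 therefore give

$$
u_2u_3\le u_1u_4 .\tag{7}
$$

The ratio $\omega_2\omega_3/(\omega_1\omega_4)$ is a Laurent monomial in $\sigma$. By (7) it is bounded above on $(0,\infty)^p$, so it equals $1$. Thus $\chi(e_2)+\chi(e_3)=\chi(e_1)+\chi(e_4)$. For four distinct pairs, this forces $(e_1,e_2,e_3,e_4)=(ik,il,jk,jl)$ with $i,j,k,l$ distinct. Now (7) reads $\nu_1\nu_4\le\nu_2\nu_3$.

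It remains to exclude equality, for which we return to the original coordinates. If $\nu_1\nu_4=\nu_2\nu_3$, there is a diagonal $T\succ0$ with $\nu_{ab}=T_{aa}T_{bb}$ on the four pairs. Let $C$ be the adjacency matrix of the cycle they form, and take
$$K^*=T^{-1}(I_p+\varepsilon C)T^{-1}$$
with $\varepsilon>0$ small. This matrix has the pattern considered above. Put $\tilde Z=T^{-1}ZT^{-1}$ and $\tilde K=((I_p+\varepsilon C)^{-1}+\tilde Z)^{-1}$. By Lemma 2.2, system (3) at $S=\Sigma^*$ consists of
$$\tilde Z_{ik}+\tilde Z_{il}=\tilde Z_{jk}+\tilde Z_{jl}=\lambda,\qquad \tilde K_{ik}=\tilde K_{il},\qquad \tilde K_{jk}=\tilde K_{jl},$$
together with one of the equations $\tilde Z_f=0$ or $\tilde K_f=0$ for each other pair $f$.

Changing the sign of a variable outside $\{i,j,k,l\}$ preserves this system. By uniqueness, $\tilde Z$ and $\tilde K$ both vanish on all pairs that contain such a variable. Exchanging $k$ and $l$ fixes the pairs $ij$ and $kl$, so it also maps the solution to a solution. Hence $\tilde Z$ equals $\lambda/2$ on all four pairs of the cycle.

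The functional $\ell(y)=y_2/\nu_2+y_3/\nu_3$ is not constant on $F$ and has maximum $1$ there. We have just shown that $\ell(z(\Sigma^*,\lambda))=\lambda$. Lemma 4.1(b) now contradicts variance-robustness at $T^{-2}$. ∎

*Proof of Lemma 4.7.* Use normalized coordinates and the inner product $\sum_ey_ey'_e/u_e$. By sign invariance and Lemma 2.2, it suffices to show that $c^\omega(F_x^0)\in\operatorname{ri}F_x^0$ for $x\ge0$. We induct on the size of the support $J$. If $|J|\le1$, then $F_x^0$ is a point.

We use the following elementary fact. If $v,a,b$ are mutually orthogonal and $a,b\ne0$, then the point nearest to the origin on the line through $v+a$ and $v+b$ lies strictly between them. Now apply Lemma 4.6 to the graph induced on $J$.

*The graph is disconnected.* Then $F_x^0$ is a product of two smaller polytopes of the same kind, and its center is the pair of their centers.

*The complement is disconnected.* Then $J=J_1\sqcup J_2$, and each stable set lies in one part. So $F_x^0$ is one of two smaller polytopes $F_1,F_2$, or the convex hull of both. In the last case, their centers $c_1,c_2$ are nonzero, orthogonal to each other, and orthogonal to the direction spaces of $F_1$ and $F_2$. The center of the hull is therefore the center of the segment $[c_1,c_2]$. It lies strictly between $c_1\in\operatorname{ri}F_1$ and $c_2\in\operatorname{ri}F_2$, hence in $\operatorname{ri}F_x^0$.

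*The graph is a spider with $t=2$.* Let $e_1\sim e_2\sim e_3\sim e_4$ be its path. Let $F_R$ be the polytope associated with the restriction of $x$ to $R$, and $c_R\in\operatorname{ri}F_R$ its center, with $F_R=\{0\}$ if $R$ is empty. Then $F_x^0$ is the convex hull of one, two or three of
$$\mathbf 1_{\{e_1,e_4\}}+F_R,\qquad \mathbf 1_{\{e_2,e_4\}},\qquad \mathbf 1_{\{e_1,e_3\}} .$$
As in the previous case, we may replace $F_R$ by $c_R$. It then suffices to show that the center of the resulting points has positive barycentric coordinates. For two points, this is the elementary fact above.

For three points with barycentric coordinates $t_0,t_2,t_3$, the squared norm is

$$
\frac{(1-t_2)^2}{u_1}+\frac{t_2^2}{u_2}+\frac{t_3^2}{u_3}+\frac{(1-t_3)^2}{u_4}+qt_0^2
=\text{const}+\alpha_2(t_2-\bar t_2)^2+\alpha_3(t_3-\bar t_3)^2+qt_0^2 .
$$

Here $q\ge0$ is the squared norm of $c_R$, the $\alpha$'s are positive, $\bar t_2=u_2/(u_1+u_2)$, and $\bar t_3=u_3/(u_3+u_4)$. By (2), $u_2u_3<u_1u_4$ for every product weight, so $1-\bar t_2-\bar t_3>0$. The minimizer divides this positive amount among $t_2-\bar t_2$, $t_3-\bar t_3$ and $t_0$ in the proportions $q/\alpha_2:q/\alpha_3:1$. Thus $t_0,t_2,t_3>0$. ∎

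*Proof of Lemma 4.8.* Call the four variables $1,2,3,4$, and let $x\ge0$ be supported on their pairs. Let $K^*$ have off-diagonal part $x$, with $K^*_{44}=d$ and all other diagonal entries equal to one. Scale $x$ down so that $K^*\in\mathcal D_\rho$ for all $d\ge1$.

By Lemma 4.1(b), the certificate $y$ lies in the compact set $F_x$. By Lemma 2.2, changing the sign of any other variable preserves (4). So $y$ is supported on the six pairs.

Put $H=K^*YK^*$. Let $K',Y',H'$ be the upper left $3\times3$ blocks of $K^*,Y,H$. Let $b,v\in\mathbb R^3$ hold the first three entries of the fourth columns of $K^*$ and $Y$. Then

$$
H'=K'Y'K'+K'vb^\top+bv^\top K',\qquad H_{j4}=d\,(K'v)_j+O(1)\quad(j\le3).\tag{8}
$$

Let $d\to\infty$ along a sequence on which $y$ converges, and keep the notation $y,v,Y'$ for the limits. The block $H'$ stays bounded, and $\mathrm{vec}_+(H)\in\mathcal S_x$. This yields two facts.

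- (i) If $x_{j4}=0$, then $v_j=0$ or $(K'v)_j=0$. This follows from Lemma 2.2.
- (ii) If two optimal sets differ in $j4$ and in no other pair containing $4$, then $(K'v)_j=0$. Indeed, the difference of the corresponding generators is orthogonal to $\mathcal S_x$, so $H_{j4}$ is a fixed linear combination of entries of $H'$.

*Rule (R1).* After relabeling, a violation consists of $14\not\sim24$ and a pair $g\in\{12,13,23\}$ with $g\sim14$ and $g\not\sim24$. Up to a common factor, let $\nu_ex_e$ equal $10$ at the pair $24$, $3$ at $g$, and $s$ at the pair $14$. If $g\ne12$, let it equal $1$ at the pair $12$. Set all other entries to zero.

The best stable set containing the pair $14$ has value $s+10$ or $s+11$. The best one avoiding it has value $13$ or $14$. Choose $s\in[2,4]$ to make these values equal. Every optimal set then contains the pair $24$. Hence $v_2>0$, $v_1\ge0$, and (ii) gives
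$$v_1+x_{12}v_2+x_{13}v_3=0 .$$
Since $x_{12}>0$, we must have $x_{13}v_3<0$. So $g=13$ and $x_{23}=0$, and (i) gives $v_3=-x_{13}v_1$. Then $(1-x_{13}^2)v_1+x_{12}v_2=0$, which is impossible.

*Rule (R2).* After relabeling, $(f,g,h)=(12,13,23)$ and $e$ contains $4$. Suppose that the hypotheses hold, but that $h\sim e$ or $h\not\sim f$. Let $x$ be supported on $\{g,h,e\}$, with $\nu_gx_g:\nu_hx_h:\nu_ex_e=3:1:s$. Choose $s\in[2,4]$ so that there are exactly two optimal sets, one containing $e$ and one containing $g$.

The first of these is $\{e\}$ or $\{e,h\}$, and by assumption it stays stable when $f$ is added. So $H_{12}=0$, by Lemma 2.2.

By (i) and (ii), $v^\top K'v=0$, and hence $v=0$. On $F_x$ we have
$$\frac{y_e}{\nu_e}+\frac{y_g}{\nu_g}=1,\qquad \frac{|y_f|}{\nu_f}+\frac{y_g}{\nu_g}\le1,\qquad y_h\ge0 .$$
Since $y_e=0$, it follows that $y_{13}=\nu_{13}$ and $y_{12}=0$. Passing to the limit in (8) gives
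$$0=(K'Y'K')_{12}=y_{13}x_{23}+x_{13}y_{23}>0,$$
a contradiction. ∎
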